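\documentclass[a4paper,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Banach's theorem extends exactly to rank four for complex tensors of large order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Banach proved that every symmetric tensor has a symmetric best rank-1 approximation. We prove the same for border rank at most four, for complex tensors of sufficiently large order and any dimension. For each $R\ge5$ the statement fails in dimension $R$, in every order at least three, over both $\R$ and $\C$. Over $\C$ and in sufficiently large order, it holds at any fixed rank for binary tensors, and for best approximations whose condition number is below a fixed bound.
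\end{abstract}

\maketitle

\section{Introduction}

A symmetric tensor estimated from data rarely has a short exact decomposition, so one looks for a nearby tensor that does. Let $\mathbb K$ be $\R$ or $\C$, and let $F\in(\mathbb K^n)^{\otimes D}$ be symmetric, with $D\ge3$. There are two natural sets in which to search:
\begin{enumerate}
\item The set $\cS_R$ of sums of at most $R$ tensors $a^1\otimes\dots\otimes a^D$. This is the model of the \emph{canonical polyadic decomposition (CPD)}.
\item The subset $\cV_R$ of sums of at most $R$ tensors $\lambda a^{\otimes D}$. This is the model of the \emph{Waring decomposition (WD)}.
\end{enumerate}
These sets need not be closed. A \emph{best approximation} from either set is a point of its closure nearest to $F$ in the Frobenius norm. We ask when
\begin{equation}\label{eq:main}
\dist(F,\cS_R)=\dist(F,\cV_R).
\end{equation}

Dewaele, Breiding and Vannieuwenhoven \cite{DBV} compared the two real models to first order. They conjectured that a WD has the same condition number in both, and proved this for $R\le2$. Equation \eqref{eq:main} is the corresponding statement for the approximation error. It matters in practice because CPD algorithms are often run on symmetric data without imposing symmetry \cite{Kolda}.

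For $R=1$, equation \eqref{eq:main} is Banach's theorem \cite{Banach}. Friedland and Stawiska \cite{FS} asked whether a real symmetric tensor always has a symmetric best approximation from $\cS_R$. They proved this on an open set of tensors when $R$ is small enough. The analogue with orthogonal summands is false \cite{MK}. When the left side of \eqref{eq:main} vanishes, the equation is the border rank form of Comon's conjecture, which holds over $\C$ for $D\ge 2R-1$ \cite{BGL}; see also \cite{MV}. Our main result is an exact extension of Banach's theorem beyond rank one.

\begin{theorem}\label{thm:pos}
For every $R$ there is a $D_0(R)$ with the following property. Let $F\in(\C^n)^{\otimes D}$ be symmetric with $D\ge D_0(R)$. If $R\le4$, or if $n=2$, then \eqref{eq:main} holds.
\end{theorem}

The bound on the rank cannot be raised, however large the order is.

\begin{theorem}\label{thm:neg}
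Let $\mathbb K$ be $\R$ or $\C$, let $D\ge3$, and let $n\ge R\ge5$. There is a nonempty open set of symmetric tensors in $(\mathbb K^n)^{\otimes D}$ for which no best approximation from $\cS_R$ is symmetric.
\end{theorem}

Thus the question of Friedland and Stawiska has a negative answer in every order. Over $\C$, once $D$ exceeds an absolute constant, \eqref{eq:main} holds for all $n$ and $F$ \emph{if and only if} $R\le4$.

In the cases of Theorem \ref{thm:pos}, the best approximation from $\cS_R$ is unique for almost every symmetric $F$, by an argument from \cite{FS}. Let $\Sym$ be the orthogonal projection onto symmetric tensors. Wherever $\dist(\cdot,\cS_R)^2$ is differentiable on that space, its gradient is $2(F-\Sym X)$ for every best approximation $X$. So $\Sym X$ equals the symmetric best approximation, and Pythagoras' theorem gives $X=\Sym X$.

At higher ranks, the loss of symmetry is tied to ill-conditioning. The condition number $\kappa_{\cS}(p_1,\dots,p_R)$ of nonzero rank-1 summands is the inverse of the smallest singular value of their Terracini matrix \cite{BV}. Equivalently, it is the least $\kappa$ such that
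\begin{equation}\label{eq:kappa}
\textstyle\sum_r\|T_r\|^2\le\kappa^2\,\|\sum_rT_r\|^2
\end{equation}
whenever each $T_r$ is tangent to the rank-1 tensors at $p_r$. We use the same definition over $\C$.

\begin{theorem}\label{thm:cond}
For all $R$ and $K$ there is a $D_1(R,K)$ with the following property. Let $F$ be a complex symmetric tensor of order $D\ge D_1(R,K)$. If $p_1+\dots+p_R$ is a best approximation of $F$ from $\cS_R$ and $\kappa_{\cS}(p_1,\dots,p_R)\le K$, then every $p_r$ is symmetric.
\end{theorem}

The thresholds $D_0$ and $D_1$ come from compactness arguments and are not explicit. The appendix shows that \eqref{eq:main} fails over $\R$ already for $R=4$ and $D\ge5$. We do not settle the real ranks two and three, or the complex ranks two to four in small order.

Section \ref{sec:modes} shows that, over $\C$, symmetry can be imposed at no cost on all but a bounded number of modes. Section \ref{sec:red} reduces the remaining modes to a statement about moments of atomic measures, which is proved in Section \ref{sec:four}. Section \ref{sec:five} contains the counterexamples.

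Inner products are linear in the first argument. As in \cite{DBV}, $w\otimes_d a^{\otimes D-1}$ has $w$ in mode $d$ and $a$ in all other modes. In arguments with sequences we suppress the index and pass to subsequences freely. The symbols $O$, $o$, $\asymp$, $\gg$ and the word ``bounded'' refer to that index.

\section{Symmetry in all but a bounded number of modes}\label{sec:modes}

Let $V$ and $W$ be finite-dimensional complex inner product spaces. Fix $c_1,\dots,c_R\in W$, and let $F\in V^{\otimes D}\otimes W$ be symmetric in its first $D$ modes. A tensor $\sum_rp_r\otimes c_r$ is \emph{admissible} if each $p_r\in V^{\otimes D}$ has rank at most one. It is \emph{optimal} if no admissible tensor is closer to $F$.

\begin{proposition}\label{prop:modes}
For every $R$ there is a $j=j(R)$ with the following property. If $D>j$ and $\sum_rp_r\otimes c_r$ is optimal with linearly independent summands, then there is a set of $D-j$ modes in which each $p_r$ has parallel factors.
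\end{proposition}

We first treat three modes whose removal hardly affects the span of the summands. We use the strict form of Banach's theorem \cite{HKWGG}: for a nonzero complex symmetric tensor $T$ of order at least three, every unit rank-1 tensor $p$ that maximises $|\langle p,T\rangle|$ is symmetric. By duality of the spectral and nuclear norms, $\Sym p$ has nuclear norm less than one for every nonsymmetric unit rank-1 tensor $p$ of order three.

\begin{lemma}\label{lem:three}
For every $R$ there is a $\theta>0$ with the following property. Let $D=3$, and let $X=\sum_rp_r\otimes c_r$ be optimal, with $p_r\ne0$ and linearly independent $c_r$. Let $P$ and $P'$ be the orthogonal projections onto the spans of the $p_r\otimes c_r$ and of the $c_r$. If $\|\tr_{V^{\otimes3}}P-P'\|\le\theta$, then every $p_r$ is symmetric.
\end{lemma}

\begin{proof}
Take a sequence of counterexamples with $\theta\to0$. By projecting $F$ and rescaling, we may assume that $V=\C^{3R}$, $W=\C^R$, $\|p_r\|=1$ and $p_r\to\bar p_r$. Group the indices into \emph{clusters} according to the line spanned by $\bar p_r$. For a cluster $C$, let $\bar p_C=v^1\otimes v^2\otimes v^3$ span that line, with unit vectors $v^d$. Let $W_C$ and $E_C$ be the spans of the $c_r$ and of the $p_r\otimes c_r$ with $r\in C$.

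\emph{Structure of the clusters.} Apply Gram--Schmidt, in any order, to the $p_r\otimes c_r$ and to the $c_r$. This gives orthonormal vectors $q_r$ and $q_r'$ with $q_r=\sum_{s\le r}k_{sr}\otimes q'_s$ and $k_{rr}\in\C p_r$. The triangular matrix $(\|k_{sr}\|^2)$ has column sums $1$ and row sums $1+o(1)$, so it tends to the identity. Hence $q_r=p_r\otimes q_r'+o(1)$, up to a phase.

Listing $C$ first shows that $\lim E_C=\bar p_C\otimes\lim W_C$. For one fixed order, this space lies in the span of the $\bar p_r\otimes\lim q'_r$. So $\lim W_C$ is spanned by the $\lim q'_r$ with $r\in C$. Thus the spaces $W_C$ are asymptotically orthogonal.

For $r\in C$, move scalars into $c_r$ so that $p_r=a_r^1\otimes a_r^2\otimes a_r^3$ with $a^d_r=v^d+z^d_r$ and $z^d_r\perp v^d$. We identify a family of vectors $b=(b_r)_{r\in C}$ with the operator $W_C\to V\otimes W_C$, $c_r\mapsto b_r\otimes c_r$. Put $c=\sum_{r\in C}c_r$. Then
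\[
(b^1\otimes b^2\otimes b^3)c:=\sum_{r\in C}b^1_r\otimes b^2_r\otimes b^3_r\otimes c_r
\]
is obtained by applying the three operators to $c$ in any order. Since $E_C\to\bar p_C\otimes\lim W_C$, each $z^d$ has operator norm $o(1)$.

Let $X_C=(a^1\otimes a^2\otimes a^3)c$. We construct a random admissible tensor $Y_C$, using only indices in $C$, such that
\begin{equation}\label{eq:round}
\E\Sym Y_C=\Sym X_C,\qquad \E\|Y_C-\Sym X_C\|^2\le\tau\,\|X_C-\Sym X_C\|^2,
\end{equation}
where $\tau<1$ is fixed along a tail of the sequence.

\emph{Nonsymmetric $\bar p_C$.} Write $\Sym\bar p_C$ as a sum of rank-1 tensors whose norms add up to $\nu<1$. By telescoping, $X_C-\bar p_C\otimes c$ is a sum of three admissible tensors of norm $o(\|c\|)$. Therefore $\Sym X_C=\Sym\sum_iZ_i$ with admissible $Z_i$ and $M:=\sum_i\|Z_i\|\le(\nu+o(1))\|X_C\|$. Let $Y_C=MZ_i/\|Z_i\|$ with probability $\|Z_i\|/M$. The second expectation in \eqref{eq:round} equals $M^2-\|\Sym X_C\|^2$, so any $\tau\in(\nu^2,1)$ works.

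\emph{Symmetric $\bar p_C$.} Here we choose $v^1=v^2=v^3=v$. Write $a^d=x+\omega^ds+\omega^{-d}s'$ with $\omega=e^{2\pi i/3}$; this plays the role of the Helmert change of basis in \cite{DBV}. The operators $x-v$, $s$ and $s'$ are $o(1)$, and their vectors lie in $v^\perp$. As commutative products,
\[
a^1a^2a^3=x^3-3xss'+s^3+s'^3 .
\]
Let $\rho=8$ with probability $1/512$. Otherwise let $\rho=\pm i\sigma$ with equal probabilities, where $\frac{511}{512}\sigma^2=\frac58$. Then $\E\rho^2=-\frac12$, $\E\rho^3=1$ and $\E|\rho|^2=\frac34$. Let $\zeta$ be an independent uniform cube root of unity. Put $\xi=\rho(\zeta s+\bar\zeta s')$ and $Y_C=(x+\xi)^{\otimes3}c$. The identity above gives $\E Y_C=\Sym X_C$. With $M^2=\|sc\|^2+\|s'c\|^2$, we have
\begin{align*}
Y_C-\Sym X_C&=\textstyle\sum_d(\xi\otimes_dv^{\otimes2})c+o(M),\\
X_C-\Sym X_C&=\textstyle\sum_d\big((\omega^ds+\omega^{-d}s')\otimes_dv^{\otimes2}\big)c+o(M).
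\end{align*}
The mean squared norms are $(\frac94+o(1))M^2$ and $(3+o(1))M^2$, which proves \eqref{eq:round}.

\emph{Conclusion.} Put $Y=\sum_CY_C$. Since $F$ is symmetric and the $W_C$ are asymptotically orthogonal,
\[
\E\|F-Y\|^2\le\|F-\Sym X\|^2+(\tau+o(1))\|X-\Sym X\|^2 .
\]
Optimality forces $X=\Sym X$. As the $c_r$ are independent, every $p_r$ is symmetric, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:modes}]
Let $P$ project onto the span of the summands. For a set $I$ of modes, which may include $W$, let $\mathsf S(I)$ be the von Neumann entropy of the marginal of $P/R$ on $I$. This function is nonnegative and submodular \cite{LR}, and equals $\log R$ on the set $\Omega$ of all modes. For disjoint triples $B_1,\dots,B_m$ among the first $D$ modes, it follows that
\[
\textstyle\sum_i\big(\mathsf S(\Omega)-\mathsf S(\Omega\setminus B_i)\big)\le \mathsf S(\Omega)-\mathsf S(\Omega\setminus\bigcup_iB_i)\le\log R .
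\]
So some state $\tr_{B_i}P/R$ has entropy at least $(1-1/m)\log R$. It is supported on the span of the $R$ vectors obtained from the summands by deleting the factors in $B_i$. If $m=m(R)$ is large, these vectors are independent and the state is as close as we wish to the maximally mixed state on their span. Apply Lemma \ref{lem:three} with all modes outside $B_i$ absorbed into $W$. It shows that each $p_r$ has parallel factors in $B_i$.

Hence a maximal disjoint family of triples without this property has fewer than $m$ members. Every triple of the remaining modes has the property, so $j=3m$ works.
\end{proof}

We take $j(R)$ nondecreasing. Let $\cS_R^j$ be the set of sums of at most $R$ tensors $x^{\otimes D-j}\otimes y^1\otimes\dots\otimes y^j$. For every complex symmetric $F$ of order $D>j$,
\begin{equation}\label{eq:partial}
\dist(F,\cS_R)=\dist(F,\cS_R^j).
\end{equation}
Indeed, for $\varepsilon>0$ the function $\|F-\sum_rp_r\|^2+\varepsilon\sum_r\|p_r\|^2$ attains its minimum over tensors $p_r$ of rank at most one. It equals $\|F\otimes e_0-\sum_rp_r\otimes(e_0+\sqrt\varepsilon e_r)\|^2$ for orthonormal $e_0,\dots,e_R$. Discard the zero summands, apply Proposition \ref{prop:modes}, permute the modes, and let $\varepsilon\to0$.

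\section{Reduction to a moment problem}\label{sec:red}

Fix $R$, $j$ and $N$. A \emph{measure} $\mu$ consists of finitely many atoms $z_r\in\C^N$ with weights $\mu_r$, which may be scalars or tensors. We write
\[
\mu(g)=\sum_r\mu_rg(z_r),\qquad |\mu|=\max_{|\alpha|\le2R}\|\mu(z^\alpha)\|.
\]
Suppose that $\mu$ has at most $2R$ atoms, all in the polydisc of radius $\rho$. Any product $\prod_r(z_{i_r}-z_{r,i_r})$ vanishes on the atoms and can be used to lower the degree of a monomial. By induction, $\|\mu(z^\alpha)\|\le(1+\rho)^{2R|\alpha|}|\mu|$ for all $\alpha$. Hence there is a polydisc $B$, depending only on $\rho$ and $R$, such that
\begin{equation}\label{eq:sup}
\|\mu(g)\|\le2^N|\mu|\sup_B|g|\qquad\text{for all polynomials } g.
\end{equation}
If $e$ is a unit vector orthogonal to $\C^N$, $D\to\infty$ and $D-j\le k\le D$, the same bound gives
\begin{equation}\label{eq:norm}
\Big\|\sum_r(e+z_r/\sqrt D)^{\otimes k}\otimes\mu_r\Big\|^2=\sum_m\binom kmD^{-m}\|\mu(z^{\otimes m})\|^2\asymp|\mu|^2 .
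\end{equation}

Now consider sequences of numbers $t>0$, polynomials $h$, and measures $\phi$ with $L\le R$ distinct bounded atoms $z_r$ and nonzero scalar weights $\phi_r$. Consider also vectors $\delta^1_r,\dots,\delta^j_r\in\C^N$, which may be unbounded. For a nonempty $S\subseteq\{1,\dots,j\}$, put $\delta_r^S=\bigotimes_{i\in S}\delta^i_r$, and let $\delta^S\phi$ have weights $\phi_r\delta_r^S$. We call a sequence of measures $\phi'$ \emph{near} if it has at most $L$ atoms, these are bounded, and $|\phi'-\phi|=O(t)$.

\begin{lemma}\label{lem:key}
Assume that
\begin{itemize}
\item[(a)] $|\delta^S\phi|=O(t)$ for every nonempty $S$, and
\item[(b)] $\re(\phi'-\phi)(h)$ is bounded above for every near $\phi'$.
\end{itemize}
Assume also that $L\le4$, or that $N=1$, or that the distances between the atoms are bounded below and $t=O(\min_r|\phi_r|)$. Then, along a subsequence,
\begin{equation}\label{eq:goal}
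\sum_r\phi_r\,\nabla^{|S|}h(z_r)[\delta_r^S]=O(1)\qquad\text{for every nonempty }S.
\end{equation}
\end{lemma}

We prove the lemma in the next section. Note that \eqref{eq:goal} follows from (a), \eqref{eq:sup} and Cauchy's estimates whenever $th$ is bounded on $2B$. This holds for any $L$, even if atoms coincide.

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Suppose the theorem fails for some $R$. By \eqref{eq:partial}, there are $D\to\infty$, symmetric tensors $F$, and $X\in\cS_R^j$ with $\|F-X\|<\dist(F,\cV_R)$. After a small perturbation, $X$ has $R$ nonzero summands whose repeated factors $x_r$ are pairwise nonparallel. We only use competitors built from the span of the factors of $X$. So, after projecting $F$, we may assume that $n=N+1$ is fixed. Put $k=D-j$.

Place $r$ and $s$ in the same cluster if the angle between the lines $\C x_r$ and $\C x_s$ is $O(D^{-1/2})$. All other angles may be assumed to be $\gg D^{-1/2}$. For each cluster, choose a unit vector $e$ within angle $O(D^{-1/2})$ of it that is orthogonal to no factor of $X$. The summands of the cluster take the form
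\[
p_r=\phi_r\,x_r^{\otimes k}\otimes(x_r+\delta_r^1)\otimes\dots\otimes(x_r+\delta^j_r),\qquad x_r=e+z_r/\sqrt D,
\]
with $z_r,\delta^i_r\in e^\perp\cong\C^N$ and $z_r$ bounded. Summing over all clusters, put
\[
X_0=\sum_r\phi_rx_r^{\otimes D}\in\cV_R,\qquad f=F-X_0,\qquad t^2=2\re\langle X-X_0,f\rangle .
\]
Since $X$ is at least as close to $F$ as every $Y\in\cV_R$,
\begin{equation}\label{eq:opt}
\|X-X_0\|\le t,\qquad 2\re\langle Y-X_0,f\rangle\le t^2+\|Y-X_0\|^2\quad\text{for all }Y\in\cV_R.
\end{equation}
Moreover $t>0$, because $X\ne X_0$. We verify (a) and (b) for each cluster, with
\[
h(z)=t^{-2}\big\langle(e+z/\sqrt D)^{\otimes D},f\big\rangle .
\]

For (b), let $Y$ be obtained from $X_0$ by replacing the measure $\phi$ of this cluster with a near $\phi'$. Then $Y\in\cV_R$, and $\|Y-X_0\|=O(t)$ by \eqref{eq:norm}. Now use \eqref{eq:opt}.

For (a), take two clusters with centres $e$ and $e'$. The kernel $\langle e+z/\sqrt D,e'+z'/\sqrt D\rangle^k$ tends to zero uniformly for bounded $z$ and $z'$. By \eqref{eq:sup} and \eqref{eq:norm}, the spans of the $x_r^{\otimes k}$ in different clusters are asymptotically orthogonal. So the part of $X-X_0$ that belongs to each cluster is $O(t)$. In its last $j$ modes, project onto $e^\perp$ in the modes of $S$ and contract with $e$ in the others. By \eqref{eq:norm}, the measure with weights
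\[
\phi_r\Big(\bigotimes_{i\in S}(z_r/\sqrt D+\delta^i_r)-(z_r/\sqrt D)^{\otimes|S|}\Big)
\]
is $O(t)$. Expanding the product gives (a) by induction on $|S|$.

We have $L\le4$ or $N=1$, so \eqref{eq:goal} holds for each cluster. Since $f$ is symmetric, a cluster contributes
\[
t^2\sum_{S\ne\emptyset}\frac{D^{|S|/2}\,(D-|S|)!}{D!}\sum_r\phi_r\,\nabla^{|S|}h(z_r)[\delta_r^S]=O(t^2/\sqrt D)
\]
to $\langle X-X_0,f\rangle$. This contradicts the definition of $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Take counterexamples $X=\sum_rp_r$ with $D\to\infty$. The summands are independent by \eqref{eq:kappa}, so Proposition \ref{prop:modes} applies with $W=\C$. Use the notation of the previous proof, without perturbing $X$. The inequalities \eqref{eq:opt} remain valid, and the proof of (a) gives $|\delta^S\phi|=O(\|X-X_0\|)$.

Replace the factor $x_r+\delta_r^i$ of each $p_r$ by $\delta^i_r$. This gives tangent vectors whose sum is $O(\|X-X_0\|)$, by the last bound and \eqref{eq:norm}. Hence \eqref{eq:kappa} yields
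\begin{equation}\label{eq:delta}
\|p_r\|\,\|\delta_r^i\|\big/\|x_r+\delta^i_r\|=O(t).
\end{equation}
Some $\delta_r^i$ is nonzero, so $t>0$. It remains to prove \eqref{eq:goal}, which gives the same contradiction as before.

Suppose that some $\|p_r\|$ is $O(t)$. By optimality, $\langle p_r,F-X\rangle=0$. Replacing $p_r$ by a multiple of a unit rank-1 tensor $p$ cannot lower the error, so $|\langle p,F-X+p_r\rangle|\le\|p_r\|$. Thus $\langle p,f\rangle=O(t)$ uniformly in $p$. It follows that $th$ is bounded on $2B$, which gives \eqref{eq:goal}.

Otherwise $\|p_r\|\gg t$ for all $r$. By \eqref{eq:delta}, all $\delta^i_r$ tend to zero, so $|\phi_r|\gg t$. If $z_r-z_s\to0$ in a cluster, then $p_r$ and $p_s$ become parallel, contradicting \eqref{eq:kappa}. So the third alternative in Lemma \ref{lem:key} applies.
\end{proof}

\section{Deforming measures with few atoms}\label{sec:four}

The proof of Lemma \ref{lem:key} rests on a trichotomy. Either the atoms can be moved in the directions $\delta^i$, or one atom can be spared, or $\phi$ lies in a family of near measures parametrised by a quadric. The third case arises for $L=4$. It uses commuting extensions of matrices, a device from the theory of cubature \cite{DST}.

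We repeatedly use the Borel--Carath\'eodory inequality. If holomorphic functions on a polydisc are bounded at its centre and their real parts are uniformly bounded above, then they and their derivatives are uniformly bounded on any smaller polydisc. The bound in (b) is uniform over uniformly near families, because we may pick an almost worst member for each index.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $A\cong\C^L$ be the algebra of functions on the atoms. As a basis, take $L$ monomials of degree at most $2R$ whose evaluation matrix has determinant of largest modulus. By Cramer's rule and the degree reduction in Section \ref{sec:red}, every fixed monomial has bounded coordinates. So the structure constants are bounded, and we may assume that they converge to those of an algebra $\bar A$.

An element is \emph{bounded} if its coordinates are. A bounded $a$ is \emph{negligible} if $\phi(ab)=O(t)$ for all bounded $b$. The negligible elements form an ideal among the bounded ones. We use the same terms for other algebras with bounded structure constants and a linear functional.

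Let $A'$ be a commutative algebra of dimension $L'\le L$ that is generated by two elements. Let $\phi'$ be a functional on $A'$, and let $z'\in A'^N$. Any two commuting complex matrices are a limit of simultaneously diagonalisable pairs \cite{MT}. So $g\mapsto\phi'(g(z'))$ is a pointwise limit of measures with at most $L'$ atoms, which tend to the joint eigenvalues of $z'$. By approximating separately for each index, we may treat such functionals as measures in (b).

\emph{Case 1: the least singular value $\eta$ of the form $\phi(ab)$ satisfies $t=O(\eta)$.} This includes the third alternative of the lemma. By (a), the coordinates of each $\delta^i$ are bounded and negligible elements of $A$. For bounded $s\in\C^j$, moving the atoms to $z_r+\sum_is_i\delta_r^i$ therefore gives a near measure $\phi_s$. Apply Borel--Carath\'eodory to $(\phi_s-\phi)(h)$. Its derivatives at $s=0$ include the sums in \eqref{eq:goal}.

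\emph{Case 2: some near $\phi'$ has fewer than $L$ atoms.} Take $B$ large enough that \eqref{eq:sup} applies to $\phi'-\phi$, and let $M=\max_{2B}|h|$. Then $|(\phi'-\phi)(h)|\le CtM$ for a constant $C>0$. Add an atom to $\phi'$ at a point where $M$ is attained, with a weight of modulus $2Ct$ whose contribution is $2CtM$. The new measure is near, so (b) gives $tM=O(1)$. This implies \eqref{eq:goal}.

From now on $\eta=o(t)$. Assume that $m<L$ singular values are $\gg t$ and that the others are $O(t)$. The right singular vectors of the latter are negligible. Their span converges to the set of limits of negligible elements. This is an ideal $\bar I$ of codimension $m$ in $\bar A$.

\emph{Case 3: $\bar A/\bar I$ is generated by one element.} This holds if $N=1$ or $m\le2$. If $m=0$, the zero measure is near and Case 2 applies. Otherwise lift a generator to a bounded $x\in A$. The elements $1,x,\dots,x^{m-1}$ and the negligible singular vectors converge to a basis of $\bar A$. So there are polynomials $p$ and $g=(g_1,\dots,g_N)$ with bounded coefficients, $p$ monic of degree $m$, such that $p(x)$ and $z-g(x)$ are negligible. After an arbitrarily small perturbation, $p$ has simple roots. Take the measure on these roots with moments $\phi(x^i)$ for $i<m$, and push it forward by $g$. The result is near and has at most $m$ atoms, so Case 2 applies.

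\emph{Case 4: $L=4$ and $m=3$.} Choose bounded $x,y$ such that $1,x,y$ induce a basis of $\bar A/\bar I$. Let $U$ be their span, and let $H$ be the form $\phi(ab)$ on $U$. Complete the basis with the last singular vector. The last row and column of the Gram matrix are then $o(t)$, so $tH^{-1}\to0$. Correct that vector by an $o(1)$ element of $U$ to obtain $u$ with $\phi(uU)=0$. Then
\[
\phi(u^2)=\varrho^2t\qquad\text{with}\qquad 0\ne\varrho\to0.
\]
Put $v=u/\varrho$, so that $\phi(v^2)=t$. Write $a_U$ for the component of $a$ in $U$. For a functional $\xi$ on $U$, define $\xi^\sharp\in U$ by $H(\xi^\sharp,\cdot)=\xi$.

For $a,b\in U$, multiplication in $A$ has the form
\begin{equation}\label{eq:table}
ab=a*b+Q(a,b)\,v,\qquad av=t\,Q(a,\cdot)^\sharp+c_a\,v .
\end{equation}
Here $a*b=(ab)_U$ has bounded structure constants, and $Q=Q_0=O(\varrho)$ is a symmetric bilinear form on $U/\C1$. Shift $x$ and $y$ by bounded constants so that $x*y\in\C1$. Let $\gamma$ be the largest modulus among the coefficients of $x$ and $y$ in $x*x$ and $y*y$. Put
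\[
\Delta=H(x*x,y*y)-H(x*y,x*y).
\]

We will use the following comparison. Let $A'\supseteq U$ be a commutative algebra of dimension at most four with unit $1$, generated by $x$ and $y$, with bounded structure constants in a basis extending $1,x,y$. Let $\phi'$ be a functional that agrees with $\phi$ on $U$. Suppose that $ab-a*b$ is negligible in $A'$ for $a,b\in\{x,y\}$. Then
\begin{equation}\label{eq:compare}
g\mapsto\phi'(g(z'))\ \text{ is near whenever }z'-z_U\text{ is negligible in }A'.
\end{equation}
Indeed, modulo negligible elements, a monomial in $z'$ can be evaluated from $z_U$ one factor at a time using $*$. The same is true of a monomial in $z$ in the algebra $A$.

\emph{Case 4a: $\Delta=O(t\gamma)$.} For a functional $\xi$ with $\xi(1)=0$, define a product on $U$ by
\[
a*'b=a*b+\varepsilon\,\xi(a)\xi(b)\,\xi^\sharp .
\]
This changes $\Delta$ by $\varepsilon\big(\xi(y)^2\xi(x*x)+\xi(x)^2\xi(y*y)\big)$, since the terms in $\varepsilon^2$ cancel. The factor in parentheses is a binary cubic in $\xi$ whose largest coefficient has modulus $\gamma$. So there are a bounded $\xi$ and an $\varepsilon=O(t)$ for which the new value of $\Delta$ is zero.

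Multiplication by $x$ and by $y$ under $*'$ is self-adjoint for $H$. The commutator of these operators is skew-adjoint and kills $1$, and its one remaining entry is the new $\Delta$. Hence they commute, and $(U,*')$ is an associative algebra. The element $\varepsilon\xi^\sharp$ is bounded and negligible in it. By \eqref{eq:compare}, Case 2 applies.

\emph{Case 4b: $\Delta\ne0$ and $t\gamma/\Delta\to0$.} For any symmetric form $Q$ on $U/\C1$ and any scalars $c_x,c_y$, the formulas \eqref{eq:table} define operators $M_x$ and $M_y$ on $U\oplus\C v$. They are self-adjoint for $H\oplus t$, and their commutator kills $1$. Its three remaining entries vanish exactly when
\[
\Delta+t\det Q=0,\qquad c_xQ(y,b)-c_yQ(x,b)=Q(y,x*b)-Q(x,y*b)\quad(b=x,y).
\]
The first equation defines a quadric, which contains $Q_0$ but not $0$. On it, the other two equations have a unique solution. This solution is holomorphic and even in $Q$, and has size $O(\|Q\|^2t\gamma/|\Delta|)$. So $M_x$ and $M_y$ are bounded when $Q$ is.

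Since $Q\ne0$, the vector $1$ is cyclic. The two operators therefore define an algebra $A_Q$ on $U\oplus\C v$, and $A_{Q_0}=A$. We keep the linear functional $\phi$, whose bilinear form on $A_Q$ is $H\oplus t$. Multiplication by $v$ satisfies
\[
Q(a,b)M_v=M_aM_b-M_{a*b}.
\]
Thus $M_v$ is holomorphic on the quadric and bounded where $\|Q\|\asymp1$.

Next we join $Q_0$ to $-Q_0$ by short steps along lines of the quadric. Regard $Q$ as a binary quadratic form. If $\ell$ divides $Q$, then $Q+\zeta\ell^2$ has the same determinant for all $\zeta\in\C$. Write $Q_0=\ell_1(\alpha\ell_1+\beta\ell_2)$ with orthonormal linear forms $\ell_1,\ell_2$ and $\alpha,\beta=O(\varrho)$. Consider the chain
\[
Q_0,\qquad \beta\ell_1(\ell_1+\ell_2),\qquad -\beta\ell_2(\ell_1+\ell_2),\qquad -\beta\ell_1\ell_2,\qquad -Q_0 .
\]
Each step follows such a line, with $\|\ell\|\asymp1$ and $\zeta=O(\varrho)$. On each of the four lines, $M_v$ is bounded for $|\zeta|=1$. By the maximum principle it is bounded for $|\zeta|\le1$. So on these four discs, $A_Q$ has bounded structure constants in the basis $1,x,y,v$, and $v$ is negligible in $A_Q$.

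Write $z=z_U+w_0v$ and $\delta^i=\delta^i_U+\sigma_iv$, with $w_0,\sigma_i\in\C^N$. Then $w_0=O(\varrho)$. Testing $\delta^i\phi$ on $U$ gives $H\delta^i_U=O(t)$, so $\delta_U^i$ is $o(1)$ and negligible in every $A_Q$. Testing $\delta^i\phi$ on $u$ and $(\delta^i\otimes\delta^{i'})\phi$ on $1$ gives
\begin{equation}\label{eq:sigma}
|\varrho|\,\|\sigma_i\|=O(1),\qquad\|\sigma_i\|\,\|\sigma_{i'}\|=O(1)\quad(i\ne i').
\end{equation}
Define
\[
\Phi(Q,w,s)=\phi\Big(h\big(z_U+\textstyle\sum_is_i\delta_U^i+wv\big)\Big)-\sum_r\phi_rh(z_r),
\]
where the first $h$ is evaluated in $A_Q$. By \eqref{eq:compare} and (b), $\re\Phi$ is bounded above for $Q$ in the four discs and bounded $(w,s)$. Since $\Phi(Q_0,w_0,0)=0$, Borel--Carath\'eodory bounds $\Phi(Q_0,\cdot,\cdot)$ and its derivatives on bounded sets. Applying it along the four discs in turn gives
\[
\Phi(-Q_0,w,s)=\Phi(Q_0,w,s)+O(\varrho)
\]
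uniformly for bounded $(w,s)$.

The map $v\mapsto-v$ is an isomorphism $A_Q\to A_{-Q}$ that preserves $\phi$. Hence $\Phi(-Q_0,w,s)=\Phi(Q_0,-w,s)$. So the part of $\Phi(Q_0,\cdot,\cdot)$ that is odd in $w$ is $O(\varrho)$. Every derivative of first order in $w$, and of any fixed order in $s$, is therefore $O(\varrho)$ at $(0,0)$. The same holds at $(w_0,0)$, because $w_0=O(\varrho)$.

The sum in \eqref{eq:goal} equals $\prod_{i\in S}(\partial_{s_i}+\sigma_i\cdot\nabla_w)\,\Phi$ at $(Q_0,w_0,0)$. Expand the product. The term without any $\sigma_i$ is bounded. Terms with exactly one $\sigma_i$ are bounded by the first part of \eqref{eq:sigma}. Terms with two or more are bounded by the second part, since bounds on all pairwise products bound every longer product.
\end{proof}

\section{Failure from rank five on}\label{sec:five}

With five atoms, the moments of degree at most three can fix the atoms, and no family like the quadric above is available. We combine this rigidity with the fact that $\cS_R$ is linear in each mode.

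\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $z_1,\dots,z_R\in\R^{R-2}$ be in general affine position. Let $e,w$ be orthonormal vectors orthogonal to $\R^{R-2}$, and put $v_r=e+z_r$. Up to scale there is one relation $\sum_r\nu_rv_r=0$. Its coefficients are real and nonzero. Its uniqueness implies $\sum_r\nu_rz_r\otimes z_r\ne0$.

We first choose $\lambda_r>0$ so that $T=\sum_r\lambda_rv_r^{\otimes3}$ is \emph{rigid}: if sums of $R$ tensors of rank at most one in $(\C^{R-1})^{\otimes3}$ tend to $T$, then their summands tend to those of $T$, up to order. By Kruskal's theorem \cite{Kruskal}, a decomposition is minimal and unique if the Kruskal ranks of its three factor matrices add up to at least $2R+2$. Here they add up to $3(R-1)\ge2R+2$. So the addition map onto the secant variety is generically finite. It is therefore finite, and hence proper, over a dense Zariski open set, which we may take invariant under $\mathrm{GL}_{R-1}^3$. Any $R$ general points of $\mathbb P^{R-2}$ are projectively equivalent to the $v_r$. So this open set contains $T$ for general $\lambda$, and in particular for some positive $\lambda$. Properness and uniqueness give rigidity.

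Let $b\to0$ and $t=b^{7/2}$. Let $g$ fix $e$ and multiply $\R^{R-2}$ by $b$. Define the real symmetric tensor
\[
F=\sum_r\lambda_r(gv_r)^{\otimes D}+t\sum_{d=1}^DG_d,\qquad G_d=b^{-2}\sum_r\nu_r\,w\otimes_d(gv_r)^{\otimes D-1}.
\]
The $G_d$ are pairwise orthogonal and have equal norms. They tend to nonzero tensors supported on the \emph{marked} entries. These are the entries with one index $w$, two indices in $\R^{R-2}$, and all other indices $e$. The term $tG_1$ can be absorbed into the first factors of the first sum, so
\begin{equation}\label{eq:upper}
\dist(F,\cS_R)^2\le(D-1)\,t^2\|G_1\|^2 .
\end{equation}

Let $Y$ be a symmetric tensor in the closure of $\cS_R$ that is nearest to $F$. The first sum in $F$ is a competitor, so $\|F-Y\|=O(t)$. We show that the marked entries of $Y$ are $o(t)$.

Approximate $Y$ within $o(t)$ by an element of $\cS_R$. Contract its last $D-3$ modes with $e$, and project the other modes onto the span of $e$, $\R^{R-2}$ and $w$. Deleting the coordinate $w$ and applying $g^{-1}$ in each mode leaves $T+O(t/b^3)=T+o(1)$. By rigidity, the contracted tensor can be written as
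\[
\sum_r\lambda_r\bigotimes_{d=1}^3(gv_r^d+u_r^dw)\qquad\text{with }v_r^d\to v_r.
\]
Put $\lambda_r'=\lambda_r\langle v^3_r,e\rangle$, so that $\lambda_r'\to\lambda_r$. Compare with the entries of $F$ whose third index is $e$:
\[
\sum_r\lambda'_ru_r^1v_r^2=O(t/b),\qquad\sum_r\lambda'_ru_r^2v_r^1=O(t/b),\qquad\sum_r\lambda'_ru_r^1u_r^2=O(t).
\]
Note that $t/b=o(\sqrt t)$. Suppose that $\|u^1\|$ and $\|u^2\|$ are both $\gg\sqrt t$ along a subsequence. By the first two relations, their normalised limits are nonzero multiples of $(\nu_r/\lambda_r)_r$. The third relation then gives $\sum_r\nu_r^2/\lambda_r=0$, which is impossible.

Hence $\min(\|u^1\|,\|u^2\|)=O(\sqrt t)$. The marked entries of the contracted tensor with $w$ in the corresponding mode are $O(b^2\sqrt t)=o(t)$. Since $Y$ is symmetric, all its marked entries are $o(t)$. Therefore
\[
\|F-Y\|^2\ge(D-o(1))\,t^2\|G_1\|^2 .
\]
For small $b$ this exceeds \eqref{eq:upper}. Both distances are continuous in $F$, so the strict inequality holds on an open set of symmetric tensors.
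\end{proof}

\appendix

\section{Real tensors of rank four}

Over $\R$, the requirement that the atoms be real can take the place of uniqueness in Section \ref{sec:five}.

\begin{proposition}
For every $D\ge5$ there is a symmetric $F\in(\R^3)^{\otimes D}$ with $\dist(F,\cS_4)<\dist(F,\cV_4)$ over $\R$.
\end{proposition}

\begin{proof}
Take atoms $(z_r)=(-2,-1,1,2)$ and weights $(\lambda_r)=(1,-5,5,-1)$. Then
\[
\textstyle\sum_r\lambda_r(\xi_0+z_r\xi_1)^4=24\,\xi_0\xi_1(\xi_0^2-\xi_1^2).
\]
Perturb the weights so that this quartic keeps four distinct real roots and the measure $\phi$ has an invertible Hankel matrix $(\phi(z^{i+k}))_{i,k=0}^2$. By Rolle's theorem, no three derivatives in nonzero real directions annihilate the quartic. Equivalently:
\begin{itemize}
\item[$(*)$] No nonzero polynomial $p$ of degree at most three with only real roots has $\phi(p)=\phi(zp)=0$.
\end{itemize}

Let $e,x,w$ be an orthonormal basis. Choose $\nu\ne0$ with $\sum_r\nu_rz_r^i=0$ for $i\le2$. Let $b\to0$ and $t=b^{11/2}$, and put
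\[
F=\sum_r\lambda_r(e+bz_rx)^{\otimes D}+t\sum_dG_d,\qquad G_d=b^{-3}\sum_r\nu_r\,w\otimes_d(e+bz_rx)^{\otimes D-1}.
\]
The bound \eqref{eq:upper} holds as before. The marked entries now have one index $w$, three indices $x$, and all others $e$. It suffices to show that they are $o(t)$ for every $Y\in\cV_4$ with $\|F-Y\|=O(t)$.

By density, assume that $Y=\sum_{r=1}^4\lambda_r'(e+bz'_rx+u_rw)^{\otimes D}$ with distinct $z'_r$. Let $\phi'$ have weights $\lambda'_r$ at $z'_r$, and interpolate the $u_r$ by a polynomial $u$ of degree at most three. Comparing entries gives
\[
\phi'(z^i)\to\phi(z^i)\quad(i\le5),\qquad\phi'(uz^i)=o(\sqrt t)\quad(i\le2),\qquad\phi'(u^2)=O(t).
\]
After normalisation, $\prod_r(z-z'_r)$ tends to a nonzero polynomial $p$ with only real roots and $\phi(p)=\phi(zp)=0$. By $(*)$, $p$ has degree four. So the $z'_r$ are bounded, and $\phi'$ tends to a functional on $\R[z]/(p)$. The bilinear form of this functional is nondegenerate. Otherwise its kernel would be generated by a proper divisor of $p$, contradicting $(*)$.

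Suppose that the coefficient vector of $u$ has norm $\gg\sqrt t$. Its normalised limit is orthogonal to $1$, $z$, $z^2$ and itself for this form. It has degree three, because the Hankel matrix is invertible. So it lies in the kernel of the form, a contradiction. Hence $u=O(\sqrt t)$, and the marked entries of $Y$ are $O(b^3\sqrt t)=o(t)$.
\end{proof}

\end{document}
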